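\documentclass[11pt,journal,twoside,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Strong Converse Exponents for Generating Dependent Random Variables at Two Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes observe i.i.d.\ copies of correlated inputs. Using common randomness and interactive communication at limited rates, they must generate outputs that have a prescribed i.i.d.\ joint law with the inputs. All alphabets are finite. The region of rates at which the total variation distance can vanish is known for each fixed number of rounds. We study the rates outside it, with worst-case bounds on the message lengths. For every target law, the distance tends to one exponentially fast. The same holds with unrestricted interaction, outside the closure of the union of the regions. When one of the four input and output variables is a function of the other node's input and output, we find the exact exponent at all rates, by a formula that is single-letter for each fixed number of rounds. This case includes Wyner's common information problem, distributed channel synthesis, and all problems with a one-sided or a common output. An example shows that the formula is not exact for every target. Finally, when messages are charged their entropy and there is no common randomness, tolerating a distance $\epsilon<1$ scales the region by exactly $1-\epsilon$, for every target.
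\end{abstract}

\section{Introduction}
Nodes of a network often communicate in order to act jointly. In the model of strong coordination \cite{CPC,Cuff}, each node sees a sequence of inputs and produces a sequence of outputs. The joint law of these sequences should be close in total variation to i.i.d.\ copies of a target $q$.

Gohari and Anantharam \cite{GA} studied two nodes that exchange $r$ messages. They proved outer bounds on the admissible rates, for fixed $r$ and for unrestricted $r$, together with inner bounds. Yassaee, Gohari and Aref \cite{YGA} then found the exact region $\cS(r)$ for each fixed $r$, allowing common randomness at a limited rate. The converses in both papers assume that the distance tends to zero. They do not say how well the nodes can do at rates outside the region.

In this paper we define a single-letter function $E_r$ of the rates and prove the following for finite alphabets. The first three statements concern codes with worst-case bounds on the message lengths.
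\begin{itemize}
\item For every $q$, the distance tends to one exponentially fast outside $\cS(r)$. If the number of rounds may grow arbitrarily with the blocklength, the same is true outside the closure of $\bigcup_r\cS(r)$.
\item If the input or the output of one node is determined by the input and output of the other, the best exponent with $r$ rounds is exactly $E_r$, at all rates. The converse holds at every blocklength with no correction term.
\item For general $q$, the best exponent lies between $E_r^2/(4\max\{E_r,L\})$ and $E_r$, where $2^L$ is the size of the smaller output alphabet. We do not determine it exactly. We show that it can be far below $E_r$, and that a loss of nearly a factor $L$ does occur.
\item In the model of \cite{GA}, where rates are measured by entropy and there is no common randomness, the region for distance $\epsilon<1$ is $1-\epsilon$ times the region for vanishing distance.
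\end{itemize}

Strong converses were known for several special cases. Yu and Tan \cite{YuTan} proved an exponential one for Wyner's problem \cite{Wyner}. For one-way channel simulation, finite-blocklength bounds appear in \cite{Cervia}, and exact exponents with unlimited common randomness in \cite{LLY,OCCB}. For interactive function computation and lossy source coding with a bounded number of rounds, see \cite{TW,HWS}. Suruga \cite{Suruga} proved an exponential strong converse for solving many copies of a computation task, with any number of rounds, when the total rate is below its information complexity. The closest work is that of Watanabe \cite{Watanabe}, who built on \cite{TakeuchiWatanabe} to find the exact exponent for Wyner--Ziv coding and for function computation with one message. To our knowledge, the exact exponent was not known with interaction, nor for Wyner's problem or channel synthesis with limited common randomness.

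Our converse uses the change of measure of Gu and Effros \cite{GuEffros} and the soft Markov constraints of Oohama \cite{Oohama}, as developed in \cite{TW}. From \cite{Watanabe} we take the idea of separating the cost of a message into a difference of mutual informations and a Markov penalty. Three further issues arise here. Random outputs force us to track two divergences, one from the code and one from the target. The change of measure makes the two outputs dependent given the inputs and messages. Lastly, the estimates must not deteriorate with the number of rounds.

Section \ref{sec:def} fixes the model and defines $E_r$. The results are stated in sections \ref{sec:results} and \ref{sec:ach} and proved in section \ref{sec:proofs}. Three calculations are left to the appendices.

\section{Definitions}\label{sec:def}
All alphabets are finite, logarithms are to base two, and $|x|^+=\max\{x,0\}$. The first node has input $A$ and output $U$, and the second has input $B$ and output $V$. These are $X^{(1)},Y^{(1)},X^{(2)},Y^{(2)}$ in \cite{GA}. Write $X=(A,B)$ and $Y=(U,V)$. The target is $q(x,y)$, and $Q=q^n$ is its $n$-fold product. Put $L=\log\min\{|\mathcal U|,|\mathcal V|\}$. We say that $q$ \emph{has a shared variable} if at least one of
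$$H(A|BV),\qquad H(U|BV),\qquad H(B|AU),\qquad H(V|AU)$$
is zero under $q$.

In an $r$-round \emph{code} of length $n$, the nodes have private randomness and common randomness $W$. They exchange messages $C_1,\dots,C_r$, the odd ones being sent by the first node, and then produce $U^n$ and $V^n$. A run of the code thus has a law of the form
\begin{equation}\label{eq:code}
q^n(x^n)P(w)\prod_{i\ \mathrm{odd}}P(c_i|a^n,w,c_{<i})\prod_{i\ \mathrm{even}}P(c_i|b^n,w,c_{<i})\;P(u^n|a^n,w,c_{1:r})P(v^n|b^n,w,c_{1:r}).
\end{equation}
The code has \emph{rates} $\bR=(R_0,R_{12},R_{21})\in[0,\infty)^3$ if $W$ takes at most $2^{nR_0}$ values and there are lengths $\lambda_i=\lambda_i(c_i|w,c_{<i})$, with $\sum_{c_i}2^{-\lambda_i}\le1$, such that with probability one
\begin{equation}\label{eq:length}
\sum_{i\ \mathrm{odd}}\lambda_i\le nR_{12},\qquad \sum_{i\ \mathrm{even}}\lambda_i\le nR_{21}.
\end{equation}
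This covers fixed-length messages as well as prefix-free messages whose lengths depend on the past. The \emph{overlap} of the code is
$$\omega=\sum_{x^n,y^n}\min\{P(x^n,y^n),Q(x^n,y^n)\}.$$
The total variation distance is $1-\omega$. (It is half the $\ell_1$ distance used in \cite{GA}.) Let $\omega_n(r,\bR)$ be the supremum of $\omega$ over $r$-round codes of length $n$ and rates $\bR$, and let $\omega_n(\infty,\bR)=\sup_r\omega_n(r,\bR)$.

A \emph{protocol} is a code of length one without common randomness. Let $\cS(r)$ be the set of $\bR$ for which some $r$-round protocol, with messages $F=(F_1,\dots,F_r)$ and with $(X,Y)\sim q$, satisfies
\begin{equation}\label{eq:region}
\begin{aligned}
R_{12}&\ge I(F;A|B),\\
R_{21}&\ge I(F;B|A),\\
R_0+R_{12}&\ge I(F;A|B)+I(F_1;Y|X),\\
R_0+R_{12}+R_{21}&\ge I(F;A|B)+I(F;B|A)+I(F;Y|X).
\end{aligned}
\end{equation}
By \cite[Theorem 1]{YGA}, $\cS(r)$ is the closure of the set of rates at which the distance can tend to zero, when \eqref{eq:length} is replaced by
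\begin{equation}\label{eq:entropy}
\sum_{i\ \mathrm{odd}}H(C_i)\le nR_{12},\qquad \sum_{i\ \mathrm{even}}H(C_i)\le nR_{21}.
\end{equation}
In particular it is closed, and it is convex by time sharing. Let $\cS(\infty)$ be the closure of the increasing union $\bigcup_r\cS(r)$.

We now define the exponent. Consider any law $p(f_0,\dots,f_{r+1},x,y)$ whose marginal $p_{XY}$ vanishes wherever $q$ does. No Markov chain is imposed. Write $F=F_{0:r+1}$ and
$$\alpha_i=I(F_i;A|BF_{<i}),\qquad \beta_i=I(F_i;B|AF_{<i}).$$
Each stage $i$ has a speaker and a listener. For $1\le i\le r$, the first node is the speaker if and only if $i$ is odd. For $i\in\{0,r+1\}$, it is the speaker if and only if $\alpha_i\le\beta_i$. Let $S_i$ and $\bar S_i$ be the inputs of the speaker and the listener, and put
$$\iota_i=I(F_i;S_i|\bar S_iF_{<i}),\qquad \nu_i=I(F_i;\bar S_i|S_iF_{<i}).$$
Thus $\iota_i=\min\{\alpha_i,\beta_i\}$ and $\nu_i=\max\{\alpha_i,\beta_i\}$ for $i\in\{0,r+1\}$. An \emph{$(r,\bR)$-scheme} is such a law together with numbers $\ell_0,\dots,\ell_{r+1}\ge0$ satisfying
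$$\ell_0=\ell_{r+1}=0,\qquad \ell_i\ge\iota_i-\nu_i,\qquad \sum_{i\ \mathrm{odd}}\ell_i\le R_{12},\qquad \sum_{i\ \mathrm{even}}\ell_i\le R_{21}.$$
For a scheme, define $d=D(p_{XY}\|q)$, $d_X=D(p_X\|q_X)$ and
\begin{align}
\xi&=H(U|AF)+H(V|BF)-H(Y|XF)=I(U;B|AF)+I(AU;V|BF),\label{eq:xi}\\
\Lambda&=d_X+\sum_{i=0}^{r+1}\nu_i+\xi,\nonumber\\
\Gamma_s&=I(F_{0:s};Y|X)+\sum_{i=0}^s(\iota_i-\ell_i),\qquad \Gamma=\max_{0\le s\le r+1}\Gamma_s.\nonumber
\end{align}
The chain rule gives $\Lambda=D(p\|\bar p)$, where
\begin{equation}\label{eq:pbar}
\bar p=q(x)\prod_{i=0}^{r+1}p(f_i|s_i,f_{<i})\;p(u|a,f)\,p(v|b,f).
\end{equation}
Here and below, conditional laws given null events are chosen arbitrarily. Finally, let
\begin{equation}\label{eq:E}
E_r(\bR)=\min_{(r,\bR)\text{-schemes}}\ \max\Big\{d,\ \Lambda,\ \frac{d+\Lambda+\Gamma-R_0}{2}\Big\},\qquad E_\infty(\bR)=\inf_rE_r(\bR).
\end{equation}
Appendix \ref{app:card} shows that one may take $|\mathcal F_i|\le|\mathcal X||\mathcal Y|+3r+8$ and that the minimum is attained.

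\section{Statement of the Results}\label{sec:results}
In all statements, $r$ may be any positive integer or $\infty$.

\subsection{Converse results}
$\bullet$ \emph{The case of worst-case message lengths:}

Let $\psi(e)=e^2/(4\max\{e,L\})$ for $e>0$, and $\psi(0)=0$. This function is increasing.

\begin{theorem}\label{thm:conv}
For every $q$, $n$ and $\bR$,
$$\omega_n(r,\bR)\le 2^{-n\psi(E_r(\bR))}.$$
If $q$ has a shared variable, then
$$\omega_n(r,\bR)\le 2^{-nE_r(\bR)}.$$
\end{theorem}

\begin{theorem}\label{thm:pos}
For every $q$ and every $\bR\notin\cS(r)$ we have $E_r(\bR)>0$. Hence at such rates the total variation distance tends to one exponentially fast.
\end{theorem}

$\bullet$ \emph{The case of entropy constraints:}

Let $\mathcal R_\epsilon(r)$ be the closure of the set of pairs $(R_{12},R_{21})$ for which there are $r$-round codes without common randomness that satisfy \eqref{eq:entropy} for all large $n$ and have $\limsup_n(1-\omega)\le\epsilon$. For $r=\infty$, the number of rounds may depend on $n$ in any way.

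\begin{theorem}\label{thm:eps}
For every $q$ and $0\le\epsilon<1$,
$$\mathcal R_\epsilon(r)=(1-\epsilon)\cdot\big\{(R_{12},R_{21}):(0,R_{12},R_{21})\in\cS(r)\big\}.$$
\end{theorem}

The factor $1-\epsilon$ is familiar from variable-length compression with errors; see for instance \cite{KPV}.

\section{Achievability results}\label{sec:ach}
\begin{theorem}\label{thm:ach}
For every $q$ and $\bR$,
$$\limsup_{n\to\infty}-\frac1n\log\omega_n(r,\bR)\le E_r(\bR).$$
Messages of fixed length suffice.
\end{theorem}

\emph{Discussion:} The code aims at $p$ in place of $q$. The target gives the resulting sequences a mass of about $2^{-nd}$, and the code produces them with probability about $2^{-n\Lambda}$. Stages $0$ and $r+1$ are silent: one node draws a sequence and the other guesses it. The scheme needs common randomness at rate $\Gamma$. A shortfall can be met by covering less of the target or by guessing the missing bits, and balancing the two gives the last term in \eqref{eq:E}. The construction is the random binning of \cite{OSRB,YGA}, applied to a law without Markov chains and analysed through entropies.

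\begin{corollary}\label{cor:exact}
If $q$ has a shared variable, then for every $\bR$,
$$\lim_{n\to\infty}-\frac1n\log\omega_n(r,\bR)=E_r(\bR).$$
Under the same assumption, if the overlap is replaced by the R\'enyi affinity $\sum P(x^n,y^n)^\theta Q(x^n,y^n)^{1-\theta}$ with $0<\theta<1$, the limit is the infimum of
$$\theta\Lambda+(1-\theta)d+\min\{\theta,1-\theta\}\,|\Gamma-R_0|^+$$
over $(r,\bR)$-schemes (with any finite number of rounds if $r=\infty$).
\end{corollary}

\begin{remark}
There is a shared variable if a node has no input, as in \cite{Wyner,Cuff}, or no output. There is also one if one input is a function of the other, or if $U=V$. For $r=1$, constant $U$ and $V=f(A,B)$, the overlap is the probability of computing $f$ correctly, and the problem is the one solved in \cite[Corollary 1]{Watanabe}.
\end{remark}

\begin{remark}
Suppose that $A=B$, as in \cite[Theorem 4]{GA}, and $r\ge2$. Then all $\alpha_i$ and $\beta_i$ vanish, and it is optimal to place the whole auxiliary variable in $F_{r+1}$. With $\Lambda=d_X+I(U;V|XF)$, the exact exponent becomes
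$$\min_{p(f,x,y)}\max\Big\{d,\ \Lambda,\ \frac{d+\Lambda+I(F;UV|X)-R_0-R_{12}-R_{21}}{2}\Big\}.$$
For constant $X$ and $R_{12}=R_{21}=0$, this is the exponent of Wyner's problem.
\end{remark}

The last result shows that the assumption in Corollary \ref{cor:exact} cannot be dropped. It also shows that the dependence on $L$ in Theorem \ref{thm:conv} is necessary up to a factor $O(\log L)$. The example adapts the parallel repetition construction of Feige and Verbitsky \cite{FV}.

\begin{theorem}\label{thm:example}
There are targets $q$ with arbitrarily large $L$ such that, for every $r$ and for $\bR=(R_0,0,0)$ with $R_0$ large enough,
$$E_r(\bR)\ge\frac15,\qquad \limsup_{n\to\infty}-\frac1n\log\omega_n(r,\bR)\le\frac{12\log L}{L}.$$
\end{theorem}

\section{Proofs}\label{sec:proofs}
The converse results rest on the following single-letterization.

\begin{lemma}\label{lem:main}
Let $P$ be the law \eqref{eq:code} of a code with $r<\infty$ rounds in which $W$ takes at most $2^{nR_0}$ values. Let $T$ be a law on runs under which \eqref{eq:length} holds with probability one, and suppose that
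$$D(T_{X^nY^n}\|Q)\le ne_Q<\infty,\qquad D(T\|P)\le ne_P<\infty.$$
(i) If $q$ has a shared variable, there are an $(r,\bR)$-scheme and a number $t\ge0$ with
\begin{equation}\label{eq:goal}
d+|\Gamma-R_0-t|^+\le e_Q,\qquad \Lambda+t\le e_P.
\end{equation}
(ii) For every $q$ and $0<\delta\le\frac12$, the same holds with $e_P/\delta+\delta L$ in place of $e_P$ in \eqref{eq:goal}.
\end{lemma}

\begin{IEEEproof}
All information quantities are computed under $T$. The argument does not depend on which node speaks first. We may therefore assume that the shared variable is $A$ or $U$ in (i), and that $L=\log|\mathcal U|$ in (ii).

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the run. Put $Z_j=(A_{<j},B_{>j})$, $Z=(J,Z_J)$ and $G_i=(W,C_{1:i})$. The scheme will have
$$(X,Y)=(X_J,Y_J),\qquad F_0=(Z,W),\qquad F_i=C_i,\quad \ell_i=\tfrac1nH(C_i|G_{i-1})\quad(1\le i\le r).$$
The variable $F_{r+1}$ is chosen in Steps 4 and 5. Since $e_Q<\infty$, the law of $(X_J,Y_J)$ vanishes wherever $q$ does. Kraft's inequality gives $n\ell_i\le\Ex_T\lambda_i$, so the two constraints on the sums of the $\ell_i$ hold.

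\emph{Step 1: an identity.} For any function $G$ of the run, define
\begin{align*}
\Delta(G)&=nH(A_J|B_JZG)-H(A^n|B^nG),\\
\Xi(G)&=H(U^n|A^nG)+H(V^n|B^nG)-H(Y^n|X^nG).
\end{align*}
Both are nonnegative, by the chain rule and because conditioning reduces entropy. We have
\begin{align*}
\sum_j\big[H(A_j|B_jZ_jG)-H(B_j|A_jZ_jG)\big]&=\sum_j\big[H(A_{\le j}B_{>j}|G)-H(A_{<j}B_{\ge j}|G)\big]\\
&=H(A^n|G)-H(B^n|G)=H(A^n|B^nG)-H(B^n|A^nG).
\end{align*}
Hence also
\begin{equation}\label{eq:sym}
\Delta(G)=nH(B_J|A_JZG)-H(B^n|A^nG).
\end{equation}
For any further function $K$ of the run, the two expressions for $\Delta$ give
\begin{equation}\label{eq:transfer}
\begin{aligned}
I(K;A^n|B^nG)&=nI(K;A_J|B_JZG)+\Delta(GK)-\Delta(G),\\
I(K;B^n|A^nG)&=nI(K;B_J|A_JZG)+\Delta(GK)-\Delta(G).
\end{aligned}
\end{equation}
In particular, for $1\le i\le r$,
\begin{align}
I(C_i;S_i^n|\bar S_i^nG_{i-1})&=n\iota_i+\Delta(G_i)-\Delta(G_{i-1}),\label{eq:iota}\\
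I(C_i;\bar S_i^n|S_i^nG_{i-1})&=n\nu_i+\Delta(G_i)-\Delta(G_{i-1}).\label{eq:nu}
\end{align}
Subtracting gives $\iota_i-\nu_i\le\ell_i$, so we obtain a scheme for any choice of $F_{r+1}$.

Since $H(B^n|W)\le nH(B_J)$, the difference $nH(X_J)-H(X^n|W)$ is at least $nH(A_J|B_J)-H(A^n|B^nW)=n\alpha_0+\Delta(G_0)$. By \eqref{eq:sym} the same holds with $\beta_0$. Thus
\begin{equation}\label{eq:start}
nH(X_J)-H(X^n|W)\ge n\nu_0+\Delta(G_0)\ge n\iota_0+\Delta(G_0).
\end{equation}

\emph{Step 2: the divergence from the code.} Expand $D(T\|P)$ along the factors of \eqref{eq:code}. For every factor except $q^n$, bound the cross-entropy below by the corresponding conditional entropy under $T$. Using $-\Ex\log q^n(X^n)=n[d_X+H(X_J)]$, we get
$$ne_P\ge nd_X+nH(X_J)-H(X^n|W)+\sum_{i=1}^rI(C_i;\bar S_i^n|S_i^nG_{i-1})+\Xi(G_r).$$
By \eqref{eq:nu} and \eqref{eq:start},
\begin{equation}\label{eq:P}
ne_P\ge n\Big[d_X+\sum_{i=0}^r\nu_i\Big]+\Delta(G_r)+\Xi(G_r).
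\end{equation}

\emph{Step 3: the divergence from the target.} We have $ne_Q\ge nd+nH(X_JY_J)-H(X^nY^n)$, and so $d\le e_Q$. For $0\le s\le r$,
$$H(X^nY^n)\le nR_0+H(X^n|W)+\sum_{i=1}^sH(C_i|X^nG_{i-1})+H(Y^n|X^nG_s).$$
Moreover $H(C_i|X^nG_{i-1})\le n\ell_i-I(C_i;S_i^n|\bar S_i^nG_{i-1})$. By \eqref{eq:iota} and \eqref{eq:start},
\begin{equation}\label{eq:Q}
ne_Q\ge n\Big[d-R_0+\sum_{i=0}^s(\iota_i-\ell_i)\Big]+\Delta(G_s)+nH(Y_J|X_J)-H(Y^n|X^nG_s).
\end{equation}
As $H(Y^n|X^nG_s)\le nH(Y_J|X_JZG_s)$, this gives $d+\Gamma_s-R_0\le e_Q$ for all $s\le r$. It remains to choose $F_{r+1}$ and $t\ge0$ so that the bound on $\Lambda+t$ holds and
\begin{equation}\label{eq:last}
d+\Gamma_{r+1}-R_0-t\le e_Q.
\end{equation}

\emph{Step 4: general targets.} We reveal a fraction of the past outputs of the first node. This is in the spirit of wringing \cite{Dueck} and of the conditioning used for parallel repetition \cite{Raz}. For $0<\delta\le1$, let the set $\Theta\subseteq\{1,\dots,n\}$ contain each index with probability $\delta$, independently of the other indices, of $J$ and of the run. Let $\tilde U_j=U_j$ for $j\in\Theta$, and let $\tilde U_j$ be a blank otherwise. Put $M=(\Theta,\tilde U_{<J})$. For a function $G$ of the run, set
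\begin{align*}
\alpha'&=I(M;A_J|B_JZG),\qquad \beta'=I(M;B_J|A_JZG),\\
\xi'&=I(U_J;B_J|A_JZGM)+I(A_JU_J;V_J|B_JZGM).
\end{align*}
In appendix \ref{app:erase} we prove that
\begin{align}
n(\beta'+\delta\xi')&\le\Delta(G)+\Xi(G),\label{eq:e1}\\
\alpha'&\le\beta'+\delta\log|\mathcal U|,\label{eq:e2}\\
H(Y^n|X^nG)&\le nH(Y_J|X_JZGM).\label{eq:e3}
\end{align}

To prove (ii), take $G=G_r$, $F_{r+1}=M$ and $t=\beta'$. Then $\xi=\xi'$, $\iota_{r+1}\le t$ and $\nu_{r+1}\le\beta'+\delta L$. Inequality \eqref{eq:last} follows from \eqref{eq:Q} with $s=r$ and \eqref{eq:e3}. Since $\delta\le\frac12$,
$$\nu_{r+1}+\xi+t\le2\beta'+\xi'+\delta L\le\frac{\Delta(G_r)+\Xi(G_r)}{n\delta}+\delta L.$$
Together with \eqref{eq:P}, this gives $\Lambda+t\le e_P/\delta+\delta L$.

\emph{Step 5: targets with a shared variable.} Let $K=A^n$ or $K=U^n$, according to which variable is shared. Under $T$, the block $K$ is a function of $(A^n,U^n)$ and also of $(B^n,V^n)$. Use the construction of Step 4 with $\delta=1$ and $G=(G_r,K)$, and take $F_{r+1}=(K,M)$. Then $\xi=\xi'$. Also $\alpha'=0$, because $(Z,G)$ determines $A_J$ in the first case and $M$ in the second. Put
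$$\kappa_A=I(K;A^n|B^nG_r),\qquad \kappa_B=I(K;B^n|A^nG_r),\qquad \tau=H(K|X^nG_r).$$
Splitting $K$ off each of the three entropies in $\Xi(G_r)$ gives
\begin{equation}\label{eq:split}
\Xi(G_r)=\kappa_A+\kappa_B+\tau+\Xi(G).
\end{equation}
By \eqref{eq:transfer},
$$n\alpha_{r+1}=\kappa_A+\Delta(G_r)-\Delta(G),\qquad n\beta_{r+1}=\kappa_B+\Delta(G_r)-\Delta(G)+n\beta'.$$
Now \eqref{eq:e1} and \eqref{eq:split} yield
\begin{align}
n(\nu_{r+1}+\xi)&\le\max\{\kappa_A,\kappa_B\}+\Delta(G_r)+\Xi(G)\le\Delta(G_r)+\Xi(G_r),\label{eq:s1}\\
n(\iota_{r+1}+\nu_{r+1}+\xi)&\le\kappa_A+\kappa_B+2\Delta(G_r)+\Xi(G)=2\Delta(G_r)+\Xi(G_r)-\tau.\label{eq:s2}
\end{align}
Define $t$ by $nt=\Delta(G_r)+\Xi(G_r)-n(\nu_{r+1}+\xi)$. Then $t\ge0$ by \eqref{eq:s1}, and $\Lambda+t\le e_P$ by \eqref{eq:P}. Inequality \eqref{eq:s2} says that $\Delta(G_r)-\tau\ge n(\iota_{r+1}-t)$. By \eqref{eq:e3},
$$H(Y^n|X^nG_r)=\tau+H(Y^n|X^nG)\le\tau+nH(Y_J|X_JF).$$
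Substituting these two bounds into \eqref{eq:Q} with $s=r$ gives \eqref{eq:last}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
Since $E_r\ge E_\infty$, it suffices to treat finite $r$. We prove slightly more, for later use. Take a code in which $W$ has at most $2^{nR_0}$ values, with lengths $\lambda_i$, and let $\mathcal E$ be the event that \eqref{eq:length} holds. Define a measure on runs by
$$\mu=P\cdot\min\{1,Q(x^n,y^n)/P(x^n,y^n)\}.$$
Its total mass is $\omega$. It satisfies $\mu\le P$, and its marginal on $(x^n,y^n)$ is at most $Q$.

Suppose that $\mu(\mathcal E)=2^{-ne}>0$, and let $T$ be $\mu$ restricted to $\mathcal E$ and normalized. Then $T\le2^{ne}P$ and $T_{X^nY^n}\le2^{ne}Q$, so Lemma \ref{lem:main} applies with $e_P=e_Q=e$. Adding the inequalities in \eqref{eq:goal} gives $d+\Lambda+\Gamma-R_0\le e_P+e_Q$. Hence the maximum in \eqref{eq:E} is at most $\max\{e_P,e_Q\}$.

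With a shared variable we obtain $E_r(\bR)\le e$. In general we obtain $E_r(\bR)\le e/\delta+\delta L$ for $0<\delta\le\frac12$. If $E_r(\bR)>0$, the choice $\delta=E_r(\bR)/(2\max\{E_r(\bR),L\})$ gives $e\ge\delta E_r(\bR)/2=\psi(E_r(\bR))$. Thus in all cases
\begin{equation}\label{eq:event}
\mu(\mathcal E)\le2^{-n\psi(E_r(\bR))}.
\end{equation}
For a code of rates $\bR$ we have $\mu(\mathcal E)=\omega$, and both claims follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pos}]
We assume that $E_r(\bR)=0$ and show that $\bR\in\cS(r)$.

\emph{Finite $r$.} A minimizing scheme has $d=\Lambda=0$ and $\Gamma\le R_0$. Hence $p_{XY}=q$, $p=\bar p$ and $\iota_i\le\ell_i$. For $i\in\{0,r+1\}$ we have $\alpha_i=\beta_i=0$, so either node can generate $F_i$. Merge $F_0$ into $F_1$ and $F_{r+1}$ into $F_r$. The result is an $r$-round protocol with
$$I(F;A|B)=\sum_{i\ \mathrm{odd}}\iota_i,\qquad I(F;B|A)=\sum_{i\ \mathrm{even}}\iota_i.$$
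This gives the first two inequalities in \eqref{eq:region}, and $\Gamma_{r+1}\le R_0$ gives the fourth. For $r\ge2$, the third follows by adding $\Gamma_1\le R_0$ to the inequalities $\iota_i\le\ell_i$ for odd $i\ge3$. For $r=1$ it follows from $\Gamma_2\le R_0$.

\emph{The case $r=\infty$.} For small $\eta>0$, take a scheme for which the maximum in \eqref{eq:E} is at most $\eta$. Then $\sum_i\nu_i\le\eta$ and $\Gamma\le R_0+2\eta$. Using $\iota_i\le\ell_i+\nu_i$ for the first two bounds and $\alpha_i+\beta_i=\iota_i+\nu_i$ for the third, we find that under $p$
\begin{equation}\label{eq:three}
\begin{gathered}
I(F;A|B)\le R_{12}+\eta,\qquad I(F;B|A)\le R_{21}+\eta,\\
I(F;A|B)+I(F;B|A)+I(F;Y|X)\le R_0+R_{12}+R_{21}+3\eta.
\end{gathered}
\end{equation}
After inserting empty messages, $\bar p$ in \eqref{eq:pbar} is the law of a protocol. By Pinsker's inequality, $\bar p$ is within distance $\sqrt\eta$ of $p$, and $p_{XY}$ is within $\sqrt\eta$ of $q$. We extend this protocol twice, so that it generates $q$ exactly. The first extension follows the removal of errors from protocols in \cite{BGPW,DFHL}. Constants in $O(\cdot)$ depend only on $q$.

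Call $(a,b,u,v)$ \emph{forbidden} if $q(a,b)>0=q(a,b,u,v)$. Let $\tilde p$ be the law of the same protocol run on independent uniform inputs. Each forbidden quadruple has $\bar p$-probability at most $\sqrt\eta$, and hence $\tilde p$-probability $O(\sqrt\eta)$. Under $\tilde p$, the pairs $(A,U)$ and $(B,V)$ are independent given $F$. For each $f$ and each forbidden quadruple, mark whichever of $(a,u)$ and $(b,v)$ is less likely under $\tilde p(\cdot|f)$, breaking ties arbitrarily. The $\tilde p$-probability that some node holds a marked pair is at most
$$\sum_{\text{forbidden}}\Ex_{\tilde p}\sqrt{\tilde p(a,b,u,v|F)}\le\sum_{\text{forbidden}}\sqrt{\tilde p(a,b,u,v)}=O(\eta^{1/4}).$$
Since $\bar p\le|\mathcal X|\tilde p$, the $\bar p$-probability is also $O(\eta^{1/4})$.

Let each node announce whether it holds a marked pair. If either does, the outputs are redrawn: the second node sends $B$, and the first draws $(U,V)$ from $q(u,v|a,b)$ and sends $V$. No forbidden quadruple can now occur. So the new law $q'$ of $(X,Y)$ vanishes wherever $q$ does, and it is within $O(\eta^{1/4})$ of $q$. It follows that $q=(1-\gamma)q'+\gamma q''$, where $0<\gamma=O(\eta^{1/4})$ and $q''$ is a law with input marginal $q_X$. As the second extension, the first node announces a coin that shows heads with probability $\gamma$. On heads, the outputs are redrawn in the same way from $q''(u,v|a,b)$.

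The final protocol has $(X,Y)\sim q$. With probability $1-O(\eta^{1/4})$, the added messages equal a fixed string and the outputs are unchanged. Its law is therefore within $O(\eta^{1/4})$ of $p$ with that string appended to $F$.

If two laws of a pair $(N,N')$ are within distance $\varepsilon\le1$, their values of $H(N|N')$ differ by at most $2\varepsilon\log|\mathcal N|+(1+\varepsilon)h_2(\frac{\varepsilon}{1+\varepsilon})$, where $h_2$ is the binary entropy \cite[Lemma 2]{Winter}. The alphabet of $N'$ plays no role. The left sides of \eqref{eq:three} are sums and differences of at most six conditional entropies of $A$, $B$ or $Y$. Hence the final protocol satisfies \eqref{eq:three} up to an error that tends to zero with $\eta$, uniformly in the number of rounds. Prefix two empty rounds, so that the third inequality in \eqref{eq:region} follows from the first. We conclude that points of $\bigcup_r\cS(r)$ approach $\bR$ as $\eta\to0$.
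\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:eps}]
Let $\cS_0=\{s\in[0,\infty)^2:(0,s)\in\cS(r)\}$. For achievability it suffices to consider finite $r$. By \cite[Theorem 1]{YGA}, each $s\in\cS_0$ is approached by codes with vanishing distance and an arbitrarily small rate of common randomness. The first node can generate this randomness and include it in $C_1$. Now let the first node give up with probability $\epsilon$, in which case every message is a special symbol. The distance becomes at most $\epsilon+o(1)$, and the entropy of the $i$th message becomes at most $1+(1-\epsilon)H(C_i)$. Thus $(1-\epsilon)s\in\mathcal R_\epsilon(r)$.

For the converse, take codes as in the definition of $\mathcal R_\epsilon(r)$ at a pair $R=(R_{12},R_{21})$, and suppose that $R/(1-\epsilon)\notin\cS_0$. The set $\cS_0$ is closed and convex, and it is stable under increasing a coordinate. So there are a vector $c$ with nonnegative coordinates and a number $m$ such that
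$$\frac{c\cdot R}{1-\epsilon}<m<\inf_{s\in\cS_0}c\cdot s,$$
where the infimum is $\infty$ if $\cS_0$ is empty. Increasing $c$ slightly, we may assume that both coordinates are positive. The triangle $\{s\ge0:c\cdot s\le m\}$ is then covered by finitely many boxes $[0,s_1]\times[0,s_2]$ with $(s_1,s_2)\notin\cS_0$.

Use the lengths $\lambda_i=-\log P(C_i|C_{<i})$, and put $\lambda=(\sum_{\mathrm{odd}}\lambda_i,\sum_{\mathrm{even}}\lambda_i)$. Applying \eqref{eq:event} and Theorem \ref{thm:pos} to each box gives $\mu\{c\cdot\lambda\le nm\}\to0$. The total mass of $\mu$ is at least $1-\epsilon-o(1)$, and $\mu\le P$. By \eqref{eq:entropy},
$$n\,c\cdot R\ge\Ex_P[c\cdot\lambda]\ge nm\,\mu\{c\cdot\lambda>nm\}\ge nm(1-\epsilon-o(1)).$$
This contradicts the choice of $m$.
\end{IEEEproof}

The achievability results use the following passage from divergences to overlap.

\begin{lemma}\label{lem:overlap}
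Fix $n$, and let $\Sigma$ be a finite random variable. For each value $\sigma$, let $P_\sigma$ be the law of $(X^n,Y^n)$ under an $r$-round code of rates $\bR$, and let $T_\sigma$ be another law of $(X^n,Y^n)$. If $\Ex D(T_\Sigma\|P_\Sigma)\le ne$ and $\Ex D(T_\Sigma\|Q)\le ne$, then $\limsup_N-\frac1N\log\omega_N(r,\bR)\le e$.
\end{lemma}

\begin{IEEEproof}
Fix $\eta>0$. Draw $k$ independent pairs $(\sigma_j,z_j)$, with $\sigma_j$ distributed as $\Sigma$ and $z_j\sim T_{\sigma_j}$. By the law of large numbers, with probability tending to one,
$$\prod_jT_{\sigma_j}(z_j)\le2^{kn(e+\eta)}\min\Big\{\prod_jP_{\sigma_j}(z_j),\prod_jQ(z_j)\Big\}.$$
For large $k$, fix $\sigma_1,\dots,\sigma_k$ for which this has conditional probability at least $\frac12$. Running these $k$ codes in parallel gives overlap at least $\frac122^{-kn(e+\eta)}$. Fewer than $n$ remaining coordinates can be filled with uniform outputs, which multiplies the overlap by at least $|\mathcal Y|^{-n}$.
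\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
It suffices to treat finite $r$. Fix a scheme and $t\ge0$. We construct $\Sigma$, $P_\sigma$ and $T_\sigma$ with
\begin{equation}\label{eq:achgoal}
\Ex D(T_\Sigma\|Q)\le n\big(d+|\Gamma-R_0-t|^+\big)+o(n),\qquad \Ex D(T_\Sigma\|P_\Sigma)\le n(\Lambda+t)+o(n).
\end{equation}
This is enough. Indeed, for a minimizing scheme and $t=E_r(\bR)-\Lambda$, both right sides are at most $nE_r(\bR)+o(n)$, and Lemma \ref{lem:overlap} applies.

\emph{Binning.} Put
$$\rho_0=H(F_0|\bar S_0)-R_0-t,\qquad \rho_i=H(F_i|\bar S_iF_{<i})-\ell_i\quad(1\le i\le r+1).$$
Appending an independent uniform variable to each $F_i$ changes none of the quantities attached to the scheme, so we may assume that all $\rho_i\ge0$. We have $H(F_i|\bar S_iF_{<i})-H(F_i|S_iF_{<i})=\iota_i-\nu_i\le\ell_i$. Therefore
\begin{equation}\label{eq:rho}
\rho_0+R_0\le H(F_0|S_0),\qquad \rho_i\le H(F_i|S_iF_{<i})\quad(i\ge1).
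\end{equation}

Let $(F^n,X^n,Y^n)\sim p^n$. Apply independent uniformly random maps to $F_{0:i}^n$ to obtain two bin indices $N_i$ and $M_i$. The index $N_i$ has $\lfloor n\rho_i\rfloor$ bits. The index $M_i$ has $\lfloor n\ell_i\rfloor$ bits for $i\ge1$, and $M_0$ has $\lfloor nR_0\rfloor$ bits. Let $\Sigma$ consist of all the maps and of $N=N_{0:r+1}$. Let $T_\sigma$ be the law of $(X^n,Y^n)$ given $\Sigma=\sigma$. Below, all entropies and posterior laws refer to this experiment and are conditioned on the maps.

\emph{The code.} Fix $\sigma$, and hence the maps and $N$. The common randomness $W$ is uniform on $\lfloor nR_0\rfloor$ bits. Each node builds its own copy of $F^n$, stage by stage, always using its own copies of the earlier components.

At stage $0$, each node draws $F_0^n$ from the posterior given its input, $N_0$ and $M_0=W$. At stage $i\ge1$, the speaker draws $F_i^n$ from the posterior given $(S_i^n,F_{<i}^n,N_i)$ and sends the resulting $M_i$. The listener draws $F_i^n$ from the posterior given $(\bar S_i^n,F_{<i}^n,N_i,M_i)$. The outputs are drawn from $p^n(u^n|a^n,f^n)$ and $p^n(v^n|b^n,f^n)$. Since $M_{r+1}$ is empty, the code has $r$ rounds and rates $\bR$.

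\emph{Entropy estimates.} The estimate \eqref{eq:hash} of appendix \ref{app:hash}, applied to a single map and combined with \eqref{eq:rho}, gives
\begin{equation}\label{eq:est}
\begin{aligned}
H(F_0^n|S_0^nN_0M_0)&\le n[H(F_0|S_0)-\rho_0-R_0]+o(n),\\
H(F_0^n|\bar S_0^nN_0M_0)&\le nt+o(n),\\
H(F_i^n|S_i^nF_{<i}^nN_i)&\le n[H(F_i|S_iF_{<i})-\rho_i]+o(n)&&(i\ge1),\\
H(F_i^n|\bar S_i^nF_{<i}^nN_iM_i)&=o(n)&&(i\ge1).
\end{aligned}
\end{equation}
In each line we have subtracted the conditional entropy of the bin indices from that of $F_i^n$. Applied to all the maps defining $N$, the same estimate gives
$$I(N;X^nY^n)\le n\max_{0\le s\le r+1}\Big|\sum_{i\le s}\rho_i-H(F_{0:s}|XY)\Big|^++o(n).$$
Since $H(F_i|\bar S_iF_{<i})=\iota_i+H(F_i|XF_{<i})$, the expression inside the bars equals $\Gamma_s-R_0-t$. As $\Ex D(T_\Sigma\|Q)=nd+I(N;X^nY^n)$, the first half of \eqref{eq:achgoal} follows.

For the second half, let $\pi_\sigma(f^n,x^n,y^n)$ be the probability that the code has inputs $x^n$ and outputs $y^n$, that both copies equal $f^n$, and that $W$ is the index $M_0$ of $f_0^n$. It is the product of $q^n(x^n)$, $2^{-\lfloor nR_0\rfloor}$, the $2(r+2)$ posterior probabilities and the two output probabilities. We have $P_\sigma\ge\sum_{f^n}\pi_\sigma$. By the log-sum inequality,
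$$\Ex D(T_\Sigma\|P_\Sigma)\le-H(F^nX^nY^n|N)-\Ex\log\pi_\Sigma(F^n,X^n,Y^n).$$
The first term is at most $n\sum_i\rho_i-nH(FXY)$. The second is at most
$$n\big[d_X+H(X)+R_0+H(U|AF)+H(V|BF)\big]$$
plus the sum of all the left sides of \eqref{eq:est}. The terms $\rho_i$ and $R_0$ cancel, leaving
$$n\Big[d_X+\sum_i\big(H(F_i|S_iF_{<i})-H(F_i|XF_{<i})\big)+\xi+t\Big]+o(n)=n(\Lambda+t)+o(n).$$
This proves \eqref{eq:achgoal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:exact}]
The first claim combines Theorems \ref{thm:conv} and \ref{thm:ach}. For the second, use the identity
$$-\log\sum P^\theta Q^{1-\theta}=\min_T\big[\theta D(T\|P)+(1-\theta)D(T\|Q)\big]$$
for laws of $(X^n,Y^n)$. The minimizer is proportional to $P^\theta Q^{1-\theta}$. For a code with positive affinity, extend the minimizer to runs by $P(w,c_{1:r}|x^n,y^n)$, which preserves $D(T\|P)$. Lemma \ref{lem:main}(i) then bounds the exponent below by the infimum, over schemes and $t\ge0$, of
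$$\theta(\Lambda+t)+(1-\theta)\big(d+|\Gamma-R_0-t|^+\big).$$
By \eqref{eq:achgoal} and the same identity, each such value is achieved up to $o(1)$ by some code $P_\sigma$. Minimizing over $t$ gives the stated formula.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:example}]
Let $m$ be large, let $k=m^3$, and write $[k]=\{1,\dots,k\}$. Take $\mathcal A=\mathcal B=[k]$ and $\mathcal U=\mathcal V=[m]\times[k]^m$, so that $m\le L\le4m\log m$. The inputs are independent and uniform. Given $\mathcal H\subseteq[k]^m\times[k]^m$, call $(a,b,u,v)$ \emph{winning} if
$$u=(i,\mathbf a),\quad v=(i,\mathbf b),\quad \mathbf a_i=a,\quad \mathbf b_i=b,\quad (\mathbf a,\mathbf b)\in\mathcal H$$
for some $i$, $\mathbf a$ and $\mathbf b$.

Put each pair into $\mathcal H$ independently with probability $\frac12$. For fixed maps $a\mapsto u$ and $b\mapsto v$, the number of winning inputs has the form $\sum c_{\mathbf{ab}}\mathbf 1[(\mathbf a,\mathbf b)\in\mathcal H]$, with $0\le c_{\mathbf{ab}}\le m$ and $\sum c_{\mathbf{ab}}\le k^2$. By Hoeffding's inequality it exceeds $\frac34k^2$ with probability at most $\exp(-k^2/(8m))=\exp(-m^5/8)$. There are $(mk^m)^{2k}=\exp(O(m^4\log m))$ pairs of maps. Hence, with probability tending to one, no pair of maps wins on more than $\frac34$ of the inputs. Also with probability tending to one, $\mathcal H$ has density at least $\frac14$ and every input pair has a winning output pair. Fix $\mathcal H$ with these three properties.

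Consider the code of length $m$ with no messages and with $U_i=(i,A^m)$, $V_i=(i,B^m)$. Let $P^*$ be its law, and let $T^*$ be $P^*$ conditioned on $(A^m,B^m)\in\mathcal H$. Then $D(T^*\|P^*)\le2$. Let $\pi$ be the average over $i$ of the law of $(X_i,Y_i)$ under $T^*$, and define the target by $q(x,y)=k^{-2}\pi(y|x)$. It is supported on winning quadruples. Subadditivity and concavity of entropy give $D(\pi\|q)=D(\pi_X\|q_X)\le2/m$.

Now run $j$ copies of this code on $n=jm$ coordinates, after permuting the coordinates by a uniformly random permutation $W$. Call the law of the inputs and outputs $P$, and let $T$ be obtained in the same way from $j$ copies of $T^*$. Then $D(T\|P)\le2n/m$. The law $T$ is constant on each type class, so
$$D(T\|Q)\le n\,\Ex_TD(\hat\pi\|q)+|\mathcal X||\mathcal Y|\log(n+1),$$
where $\hat\pi$ is the type of $(X^n,Y^n)$. This type is supported in the support of $q$, and it tends to $\pi$ in probability as $j\to\infty$. Fix $j$ so large that $D(T\|Q)\le3n/m$. For $R_0\ge\log n$, Lemma \ref{lem:overlap} bounds the exponent by $3/m\le12(\log L)/L$.

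Finally, take any scheme with $R_{12}=R_{21}=0$. Then $\alpha_i,\beta_i\le\nu_i$ for all $i$. Since $q_X$ is a product, $I(A;B)\le d_X$. Hence
$$I(F;X)\le I(A;B)+I(F;A|B)+I(F;B|A)\le d_X+2\sum_i\nu_i,$$
and
$$D\big(p\,\big\|\,q(x)p(f)p(u|a,f)p(v|b,f)\big)=d_X+I(F;X)+\xi\le2\Lambda.$$
The law $p$ wins with probability one. The second law comes from a mixture of pairs of maps, so it wins with probability at most $\frac34$. By data processing, $\Lambda\ge\frac12\log\frac43>\frac15$.
\end{IEEEproof}

\appendices
\section{}\label{app:card}
Here we bound the alphabets in \eqref{eq:E}. For fixed $\ell_0,\dots,\ell_{r+1}$, every quantity attached to a scheme is determined by $p_{XY}$ and the $3r+8$ conditional entropies
$$H(A|BF_{0:s}),\ H(B|AF_{0:s}),\ H(Y|XF_{0:s})\quad(0\le s\le r+1),\qquad H(U|AF),\ H(V|BF).$$
Fix $i$ and a value $f_{<i}$. Vary $p(f_i|f_{<i})$, keeping the conditional law of $(F_{>i},X,Y)$ given $F_{0:i}$ fixed. Preserving $p(x,y|f_{<i})$ takes $|\mathcal X||\mathcal Y|$ linear equations, which include normalization. It preserves $p_{XY}$ and the entropies with $s<i$. The other entropies are affine in $p(\cdot|f_{<i})$. By Carath\'eodory's theorem, all can be preserved with at most $|\mathcal X||\mathcal Y|+3r+8$ values of $f_i$.

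Do this for $i=0,1,\dots,r+1$ and every $f_{<i}$. Relabeling the surviving values separately for each $f_{<i}$ does not alter the information in any $F_{0:s}$, and gives the claimed bound. With these alphabets the schemes form a nonempty compact set on which the objective is continuous, so the minimum is attained.

\section{}\label{app:erase}
Here we prove \eqref{eq:e1}--\eqref{eq:e3}. Every term below is also conditioned on $(G,\Theta)$, which we omit from the notation. Conditioning on $\Theta$ has no effect on terms that do not involve $\tilde U$. Put
$$\Phi_j=I(A^nU^n;B^nV^n|A_{\le j}\tilde U_{\le j}B_{>j}),\qquad \Psi_j=I(A^nU^n;B^nV^n|A_{\le j}\tilde U_{\le j}B_{\ge j}).$$
The chain rule gives
\begin{align*}
\Phi_{j-1}&=I(A_j\tilde U_j;B^nV^n|B_jZ_j\tilde U_{<j})+\Psi_j\ \ge\ I(A_j\tilde U_j;V_j|B_jZ_j\tilde U_{<j})+\Psi_j,\\
\Phi_j&=H(B_j|A_jZ_j\tilde U_{\le j})-H(B_j|A^nU^nB_{>j})+\Psi_j.
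\end{align*}
Subtracting and rearranging,
\begin{multline*}
I(\tilde U_{<j};B_j|A_jZ_j)+\Big[I(\tilde U_j;B_j|A_jZ_j\tilde U_{<j})+I(A_j\tilde U_j;V_j|B_jZ_j\tilde U_{<j})\Big]\\
\le\Phi_{j-1}-\Phi_j+H(B_j|A_jZ_j)-H(B_j|A^nU^nB_{>j}).
\end{multline*}
The event $j\in\Theta$ has probability $\delta$ and is independent of the run and of the rest of $\Theta$. So the bracket is at least $\delta$ times the same expression with $U_j$ in place of $\tilde U_j$. The left sides therefore sum to at least $n(\beta'+\delta\xi')$. By \eqref{eq:sym} and $\Phi_n\ge0$, the right sides sum to at most
$$\Phi_0+\Delta(G)+H(B^n|A^n)-H(B^n|A^nU^n)=\Delta(G)+I(A^nU^n;V^n|B^n)+I(U^n;B^n|A^n).$$
By the identity in \eqref{eq:xi}, applied to blocks, this is $\Delta(G)+\Xi(G)$. This proves \eqref{eq:e1}.

For \eqref{eq:e2}, write $\Omega_j=(A_{\le j},B_{>j})$. Then $(B_j,Z_j)=\Omega_{j-1}$ and $(A_j,Z_j)=\Omega_j$, so
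\begin{align*}
n(\alpha'-\beta')&=\sum_j\big[H(\tilde U_{<j}|\Omega_{j-1})-H(\tilde U_{<j}|\Omega_j)\big]\\
&=\sum_j\big[H(\tilde U_{<j}|\Omega_{j-1})-H(\tilde U_{\le j}|\Omega_j)\big]+\sum_jH(\tilde U_j|\tilde U_{<j}\Omega_j)\\
&\le-H(\tilde U^n|A^n)+n\delta\log|\mathcal U|\ \le\ n\delta\log|\mathcal U|.
\end{align*}
Lastly, $H(Y^n|X^n)=\sum_jH(Y_j|X^nY_{<j})\le\sum_jH(Y_j|X_jZ_j\tilde U_{<j})$, which is \eqref{eq:e3}.

\section{}\label{app:hash}
Here we prove an entropy form of the binning estimate of \cite{OSRB}. Take $n$ i.i.d.\ copies of finite random variables $(S,F_0,\dots,F_k)$ with law $p$. Let $h=(h_0,\dots,h_k)$ be independent uniformly random maps, and let $N_i=h_i(F_{0:i}^n)$ have $m_i=n\rho_i+O(1)$ bits. We claim that
\begin{equation}\label{eq:hash}
H(N_{0:k}|S^n,h)\ge n\min_{-1\le s\le k}\Big[H(F_{0:s}|S)+\sum_{i>s}\rho_i\Big]-o(n),
\end{equation}
where $F_{0:-1}$ is constant.

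The left side is $-\Ex\log\zeta$, where $\zeta$ is the conditional probability, given $(S^n,F_{0:k}^n,h)$, that a fresh draw from $p^n(\cdot|S^n)$ has the same bin indices as $F_{0:k}^n$. Suppose that $s$ is the largest index such that the fresh draw agrees with $F_{0:k}^n$ in components $0,\dots,s$. Its bin indices then all agree with probability $2^{-\sum_{i>s}m_i}$ over $h$. Hence
$$\Ex_h\zeta\le\sum_{s=-1}^kp^n(F_{0:s}^n|S^n)\,2^{-\sum_{i>s}m_i}.$$
By Jensen's inequality,
$$H(N_{0:k}|S^n,h)\ge\Ex\min_s\Big[-\log p^n(F_{0:s}^n|S^n)+\sum_{i>s}m_i\Big]-\log(k+2).$$
Each $-\frac1n\log p^n(F_{0:s}^n|S^n)$ converges to $H(F_{0:s}|S)$ in $L^1$, and \eqref{eq:hash} follows.

\begin{thebibliography}{99}
\bibitem{CPC} P. Cuff, H. Permuter and T. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
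\bibitem{GA} A. A. Gohari and V. Anantharam, ``Generating dependent random variables over networks,'' arXiv preprint, May 2011.
\bibitem{YGA} M. H. Yassaee, A. Gohari and M. R. Aref, ``Channel simulation via interactive communications,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015; arXiv:1203.3217.
\bibitem{YuTan} L. Yu and V. Y. F. Tan, ``Wyner's common information under R\'enyi divergence measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{Cervia} G. Cervia, T. J. Oechtering and M. Skoglund, ``$(\epsilon,n)$ fixed-length strong coordination capacity,'' arXiv:2101.06937.
\bibitem{LLY} S.-B. Li, K. Li and L. Yu, ``Large deviation analysis for the reverse Shannon theorem,'' arXiv preprint, 2024.
\bibitem{OCCB} A. Oufkir, M. X. Cao, H.-C. Cheng and M. Berta, ``Exponents for shared randomness-assisted channel simulation,'' arXiv preprint, 2024.
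\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020; arXiv:1805.04625.
\bibitem{HWS} M. Hamad, M. Wigger and M. Sarkiss, ``Strong converses using typical changes of measures and asymptotic Markov chains,'' arXiv:2301.06289.
\bibitem{Suruga} D. Suruga, ``The exact communication threshold for parallel repetition,'' arXiv:2611.01339.
\bibitem{Watanabe} S. Watanabe, ``Tight exponential strong converses for lossy source coding with side-information and distributed function computation,'' arXiv:2504.16380.
\bibitem{TakeuchiWatanabe} D. Takeuchi and S. Watanabe, ``Tight exponential strong converse for source coding problem with encoded side information,'' arXiv:2209.10275.
\bibitem{GuEffros} W. Gu and M. Effros, ``A strong converse for a collection of network source coding problems,'' in \emph{Proc. IEEE ISIT}, 2009.
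\bibitem{Oohama} Y. Oohama, ``Exponent function for source coding with side information at the decoder at rates below the rate distortion function,'' arXiv:1601.05650.
\bibitem{KPV} V. Kostina, Y. Polyanskiy and S. Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{OSRB} M. H. Yassaee, M. R. Aref and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{FV} U. Feige and O. Verbitsky, ``Error reduction by parallel repetition---a negative result,'' \emph{Combinatorica}, vol. 22, 2002.
\bibitem{Dueck} G. Dueck, ``The strong converse to the coding theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 6, 1981.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov and O. Weinstein, ``From information to exact communication,'' in \emph{Proc. ACM STOC}, 2013.
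\bibitem{DFHL} Y. Dagan, Y. Filmus, H. Hatami and Y. Li, ``Trading information complexity for error,'' ECCC Report TR16-190, 2016.
\bibitem{Winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol. 347, 2016.
\end{thebibliography}
\end{document}
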